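# Capacity monotonicity of a quantum network hub and the extent of Braess's paradox in fixed-route loss networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An Entanglement Generation Switch (EGS) that allocates its Bell state analyzers on demand is a loss network, and in a loss network extra capacity can reduce the carried load. We prove that this never happens at a single EGS with strict resource reservation whose sessions hold one qubit at each of two nodes. For arbitrary loads, qubit counts and number of analyzers, an additional qubit increases the number of sessions in service in the likelihood ratio order, and it never lowers the blocking probability of any flow.

We then consider general fixed-route loss networks. Suppose that a session holds one unit of each resource on its route, and that no route is properly contained in another. We show that the carried load is monotone in the capacities, for all loads, if and only if the routing matrix avoids two explicit submatrices. Finally, for arbitrary routes on which a session holds at most $k\ge2$ units in total, adding capacity can reduce the carried load by a factor of at most $k-1$. This factor is sharp.

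## 1 Introduction

Near-term quantum networks will have few communication qubits and few measurement devices, so an operator must choose carefully where to add hardware. Gauthier, Vasantam and Vardoyan [1] studied this question for the EGS, a hub that lends Bell state analyzers (BSAs) to pairs of nodes. They derived a product-form stationary distribution. For homogeneous traffic, they observed numerically that blocking rises as nodes receive more qubits.

A more basic question is whether the extra qubit helps at all. It admits new sessions, but these occupy a BSA and a qubit at another node, and so displace other sessions. Loss networks are known to exhibit Braess's paradox, in which added capacity worsens performance [2]. The answer is even less clear for the extensions proposed in [1]: multipartite sessions, sessions with several qubits, and networks of several devices.

We measure performance by the *carried load*, the mean number of sessions in service. Our contributions are as follows.

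- **A single hub has no paradox.** With strict reservation and two-party, single-qubit sessions, an added qubit or BSA never reduces the carried load, whatever the traffic. The blocking probability of every flow is nondecreasing in every qubit count (Theorem 1).
- **Two patterns account for the paradox.** Among networks with unit demands and no route properly contained in another, the paradox can occur exactly when the routing matrix contains one of two small submatrices (Theorem 2). This class includes every system of hubs in which a session uses one BSA and one qubit at each of a fixed number of nodes.
- **The paradox has a sharp size.** If sessions hold at most $k\ge 2$ units, no increase of capacities reduces the carried load by more than a factor $k-1$ (Theorem 3).

Section 2 reviews earlier work. Sections 3 and 4 describe the system and the model, Section 5 contains the analysis, and Section 6 gives numerical examples. Section 7 concludes. A combinatorial lemma is proved in Appendix A.

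## 2 Background

The EGS was introduced in [3], and its throughput region under scheduling is studied in [3, 4]. A scheduler can leave extra hardware unused, so the paradox does not arise there. On-demand allocation leads instead to the loss networks surveyed by Kelly [5]. Likelihood ratio comparisons for a single shared link were obtained by Nain [6] and by Ross and Yao [7]. For selfish routing, Milchtaich [8] characterized the topologies that admit Braess's paradox, and Roughgarden [9] determined its worst-case size. Theorems 2 and 3 address the corresponding questions for loss networks.

When all qubit counts are zero or one, the states of a hub are matchings. The comparison in Theorem 1 then follows from the interlacing theorem of Heilmann and Lieb [10]. Chudnovsky and Seymour [11] extended that theory to claw-free graphs, and our first forbidden pattern corresponds to their simplicial clique condition. With larger capacities the generating polynomials need not have real roots. Zero-free regions are known for narrow ranges of degrees [12]. Lorentzian polynomials give inequalities for integer flows in directed graphs [13], but the traffic graph of a hub may have odd cycles.

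The closest technique is the recursive coupling of Chen and Gu [14]. It reveals binary edge variables one at a time, choosing each by an averaging argument like that of Feder and Mihail [15]. Chen, Chen and Zhang [16] observed that its disagreements cancel along a trail. This yields the usual stochastic order for a hub with unlimited BSAs, and the case $k=2$ of Theorem 3 for unit demands. That order is not preserved by conditioning on a BSA limit.

Our new tool extends the coupling to integer variables and arbitrary linear constraints. It bisects two measures simultaneously, an idea also used in the localization lemma of Lovász and Simonovits [17].

## 3 System Description

An EGS has $C\ge1$ BSAs, and node $v$ has $c_v$ communication qubits. A *flow* consists of two nodes and a session type. Its requests arrive as a Poisson process, but are issued only when both nodes have a free qubit. An issued request is *blocked* if all BSAs are busy.

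Under *strict reservation*, an accepted session holds one BSA and one qubit at each of its nodes until it ends. This covers both strict service models of [1]. The *load* $\rho_f$ of flow $f$ is its arrival rate times its mean session duration.

If all flows yield the same mean amount of entanglement per unit of reserved time, the entanglement rate is proportional to the carried load. We make no claim about unequally weighted rewards.

## 4 Model and Assumptions

**Definition 1 (Loss network).** There are finitely many flows and resources. A session of flow $f$ holds $A_{jf}$ units of resource $j$, which has capacity $c_j\in\{0,1,\dots\}$. The *route* of $f$ is the nonempty set of resources that it uses. Except in Section 5.4, the entries of $A$ are $0$ or $1$.

For loads $\rho_f>0$, the stationary law of the session counts is [1, 5]
$$
\pi(q)\ \propto\ \mathbb 1\{Aq\le c\}\prod_f \frac{\rho_f^{q_f}}{q_f!}. \tag{1}
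$$
Let $Z_c(h)$ be the sum of the right side over states with $\sum_fq_f=h$. Let $H_c$ be the stationary number of sessions, whose law is proportional to $Z_c$. The carried load is $\Theta(c)=\mathbb E H_c$. We write $\mathbf 1_j$ for a unit vector.

For nonzero nonnegative sequences, the *likelihood ratio order* $u\preceq u'$ means that $u(j)u'(i)\le u(i)u'(j)$ for all $i<j$. We use the same symbol for random variables.

**Definition 2 (Immunity).** A network is *immune* if $\Theta(c)\le\Theta(c+\mathbf 1_j)$ for all loads, all $c$ and all $j$. It is *strongly immune* if $Z_c\preceq Z_{c+\mathbf 1_j}$ for all loads, all $c$ and all $j$.

A sequence $w$ is *log-concave* if its support is an interval and $w(i)^2\ge w(i-1)w(i+1)$. A function $W\ge0$ on $\mathbb Z^m$ is *MTP$_2$* if $W(x)W(y)\le W(x\wedge y)W(x\vee y)$. We use three standard facts [18, 19].

- **(F1)** The order $\preceq$ is transitive and is preserved by restriction to a common interval. For probability distributions it implies the usual stochastic order.
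- **(F2)** If $W(x,h)$ is MTP$_2$ and $u\preceq u'$, then $\sum_xu(x)W(x,\cdot)\preceq\sum_xu'(x)W(x,\cdot)$.
- **(F3)** Functions of one coordinate are MTP$_2$, as are log-concave functions of a difference of two coordinates. Products and marginals of MTP$_2$ functions are MTP$_2$.

By (F2) and (F3), convolution with a log-concave sequence preserves $\preceq$.

## 5 Analysis

We first construct a coupling, and then apply it to the hub and to general networks.

### 5.1 Coupling Solutions of Linear Equations

Let $B$ be an integer matrix with columns $B_e$. Give each variable $x_e$ a positive weight $w_e$ on a finite integer interval $I_e$, and zero weight elsewhere. Define the probability measure
$$
\mu_b(x)\ \propto\ \mathbb 1\{Bx=b\}\prod_e w_e(x_e)
$$
whenever the right side is not identically zero. The weights are *geometric* if $w_e(x)=\lambda_e^x$ on $I_e$, with $\lambda_e>0$.

**Definition 3 (Repair).** A *step* $(\sigma,e)$, with $\sigma=\pm1$, replaces the current vector $\delta$ by $\delta-\sigma B_e$. It is allowed only if $\sigma B_{ve}\delta_v>0$ for some row $v$. A *repair* of $\delta$ is a sequence of allowed steps that takes $\delta$ to $0$ and uses each column $e$ at most $|I_e|-1$ times. Its *displacement* is the sum of $\sigma\mathbf 1_e$ over its steps.

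**Lemma 1.** *Suppose that the weights are geometric and that $\mu=\mu_b$ and $\mu'=\mu_{b'}$ exist. They have a coupling $(X,X')$ in which $X'-X$ is always the displacement of a repair of $b'-b$.*

*Proof.* We use induction on $\sum_e|I_e|$. Put $\delta=b'-b$. If $\delta=0$, take $X=X'$. Otherwise choose $v$ with $\delta_v\ne0$. Since
$$
\sum_eB_{ve}\,(\mathbb E_{\mu'}x_e-\mathbb E_\mu x_e)=\delta_v,
$$
some term has the sign of $\delta_v$. After negating and translating that variable, we may assume that
$$
B_{ve}\delta_v>0,\qquad \mathbb E_{\mu'}x_e>\mathbb E_\mu x_e,\qquad I_e=\{0,\dots,n\}.
$$
Hence there is $i_0$ with $0\le i_0<n$ and
$$
\mu'(x_e\le i_0)<\mu(x_e\le i_0). \tag{2}
$$

Let $\nu_{2i}$ and $\nu_{2i+1}$ be the unnormalized restrictions of $\mu'$ and $\mu$, respectively, to $\{x_e=i\}$. For an interval $P\subseteq[0,2n+1]$, its *odd part* and *even part* are the sums of $\nu_j$ over odd and over even $j\in P$.

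Call $P$ *good* if one part is zero, or if the normalized odd and even parts have a coupling in which $X'-X$ is always the displacement of a repair of $\delta$. We must show that $[0,2n+1]$ is good.

*Proper intervals of even cardinality are good.* If $P=[2i,2j+1]$, the parts are $\mu$ and $\mu'$ conditioned on the same smaller range $x_e\in[i,j]$, so induction applies.

If $P=[2i+1,2j+2]$, then $\mu$ is conditioned on $x_e\in[i,j]$ and $\mu'$ on $x_e\in[i+1,j+1]$. Subtract $\mathbf 1_e$ from the second sample. Because $w_e$ is geometric, its law becomes the measure with range $[i,j]$ and right side $b'-B_e$. Induction gives a coupling by repairs of $\delta-B_e$ that use column $e$ at most $j-i\le n-1$ times. Prefix the allowed step $(+1,e)$.

*All intervals are good.* We use a second induction, on $|P|$. Singletons are good. It remains to treat $P=[s,t]$ with both parts nonzero, when $P$ is the whole interval or has odd cardinality at least three. Rescale each part to have mass one, and let
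$$
S_m=\sum_{j=s}^m(-1)^j|\nu_j|,
$$
where $|\nu_j|$ denotes total mass. Then $S_t=0$.

If $|P|$ is odd, then $S_sS_{t-1}=-|\nu_s||\nu_t|\le0$. If $P$ is the whole interval, then $S_0\ge0>S_{2i_0+1}$ by (2). In either case there are $m$ with $s<m<t$ and $\theta\in[0,1]$ such that $(1-\theta)S_{m-1}+\theta S_m=0$.

Split the measures into the two lists
$$
\nu_s,\dots,\nu_{m-1},\theta\nu_m\qquad\text{and}\qquad(1-\theta)\nu_m,\nu_{m+1},\dots,\nu_t .
$$
Within each list, the odd and even masses are equal. Discard a list of mass zero.

In the first list, the part whose parity differs from that of $m$ is the same as for the intervals $[s,m-1]$ and $[s,m]$. The other part is a nonnegative combination of the corresponding parts of these two intervals. Both intervals are shorter than $P$, hence good. A mixture of their couplings, ignoring any zero part, therefore couples the two parts of the list.

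The second list is treated in the same way, using $[m+1,t]$ and $[m,t]$. Combining the two couplings in proportion to their masses shows that $P$ is good. ∎

**Lemma 2.** *Suppose that $B$ has entries in $\{0,\pm1\}$, that one column $y$ has one nonzero entry, and that every other column has exactly two. Let the weights be log-concave. If $b'-b$ is a unit vector and $\mu_b,\mu_{b'}$ exist, then they have a coupling with $|X_y-X'_y|=1$.*

*Proof.* For geometric weights, apply Lemma 1. An allowed step in a column other than $y$ takes a signed unit vector to another signed unit vector. An allowed step in column $y$ takes it to zero, after which no step is allowed. So every repair uses $y$ exactly once.

On its support, a log-concave weight is proportional to a geometric weight times finitely many factors $\theta^{(x-m)_+}$ with $0<\theta<1$. We remove such a factor from $w_e$ as follows. In one row containing $x_e$, replace $x_e$ by a new variable $\tilde x$ with constant weight on $I_e$. Add variables $r,r'\in\{0,\dots,N\}$, with weights $\theta^r$ and $1$, and add the equations
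$$
x_e-r+r'=m,\qquad \tilde x-r+r'=m .
$$
The hypotheses on $B$ and $b'-b$ still hold, and $\tilde x=x_e$. Summing over $r,r'$ gives a factor that tends to $\theta^{(x_e-m)_+}/(1-\theta)$ as $N\to\infty$.

Remove every factor in this way and apply the geometric case. Project the couplings onto the original finite state space, and take a subsequential limit as $N\to\infty$. ∎

### 5.2 A Single Hub with Two-Party Sessions

We first omit the BSA limit, but allow more general weights.

**Proposition 1.** *Suppose that every route has one or two resources. In (1), replace each sequence $\rho_f^n/n!$ by any log-concave sequence $w_f(n)$ whose support starts at $0$. Then, for every $c$ and every resource $v$,*
$$
Z_c\ \preceq\ Z_{c+\mathbf 1_v}\ \preceq\ Z_c(\,\cdot-1).
$$

*Proof.* Write $Z=Z_c$ and $Z'=Z_{c+\mathbf 1_v}$. Interleave them by setting $\zeta(2h)=Z(h)$ and $\zeta(2h-1)=Z'(h)$. We claim that, for every $t$,
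$$
\zeta(t)\,\zeta(t+3)\le\zeta(t+1)\,\zeta(t+2). \tag{3}
$$
We may assume that the left side is positive. We may also truncate each $w_f$ at $1+\max_jc_j$.

Let $\mathcal F_1$ be the set of flows with one resource. Introduce slack variables $s_j\in[0,c_j+1]$ and a variable $y\in[t,t+3]$, all with constant weight. Consider the equations
$$
(Aq)_j+s_j=c_j\quad\text{for all }j,\qquad\quad \sum_{f\in\mathcal F_1}q_f-\sum_js_j-y=-\sum_jc_j .
$$
The variable $y$ occurs in one equation, and every other variable occurs in two.

Let $h=\sum_fq_f$. Since $\sum_j(Aq)_j=2h-\sum_{f\in\mathcal F_1}q_f$, the equations force $y=2h$. If the right side of row $v$ alone is increased by one, they force $y=2h-1$.

Thus $y$ lies in $\{t,t+2\}$ in one system and in $\{t+1,t+3\}$ in the other, with weights given by $\zeta$. In the coupling of Lemma 2, the value $t+3$ can be paired only with $t+2$. Therefore
$$
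\frac{\zeta(t+3)}{\zeta(t+1)+\zeta(t+3)}\le\frac{\zeta(t+2)}{\zeta(t)+\zeta(t+2)},
$$
which is (3).

The supports of $Z$ and $Z'$ are intervals starting at $0$. For odd $t$, (3) says that $Z'(h)/Z(h)$ is nondecreasing on the support of $Z$. For even $t$, it says that $Z(h-1)/Z'(h)$ is nondecreasing on the support of $Z'$. ∎

For the hub, let $c$ denote the vector of qubit counts. As in [1], the blocking probability $\bar\pi_f(c)$ is the probability that all BSAs are busy, given that both nodes of $f$ have a free qubit. Let $E(C,\rho)$ be Erlang's loss formula with total load $\rho=\sum_f\rho_f$.

**Theorem 1.** *Consider the EGS of Section 3 with strict reservation and arbitrary loads, qubit counts and number of BSAs. Let $c'$ be obtained from $c$ by adding one qubit at any node. Then*
$$
H_c\preceq H_{c'}\preceq H_c+1,\qquad\text{and hence}\qquad 0\le\Theta(c')-\Theta(c)\le1 .
$$
*For every flow $f$ whose nodes each have at least one qubit,*
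$$
\bar\pi_f(c)\le\bar\pi_f(c')\le E(C,\rho).
$$
*Adding a BSA also increases $H_c$ in the order $\preceq$.*

*Proof.* Let $Z$ and $Z'$ be the sequences for $c$ and $c'$ without the BSA limit. The laws of $H_c$ and $H_{c'}$ are proportional to their restrictions to $[0,C]$. Proposition 1 and (F1) give $H_c\preceq H_{c'}$.

For $i<j\le C$, the inequality $Z'(j)Z(i-1)\le Z'(i)Z(j-1)$ is unaffected by the restriction. For $j>C$, its left side becomes zero. Hence $H_{c'}\preceq H_c+1$.

If $f$ joins nodes $u$ and $v$, then (1) gives $\bar\pi_f(c)=\mathbb P(H_{c-\mathbf 1_u-\mathbf 1_v}=C)$. This is nondecreasing in $c$ by the first part. It equals $E(C,\rho)$ once all qubit counts exceed $C$.

Finally, the restriction of $Z$ to $[0,C]$ precedes its restriction to $[0,C+1]$ in the order $\preceq$. ∎

Carried load and blocking rise together because extra qubits allow more requests to reach the hub.

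**Remark 1.** Consider the product form given in [1] for resource relinquishment, and suppose that all flows have the same nominal fraction $a\in(0,1)$ of active time. The weight of $n\le C$ busy BSAs is then
$$
\sum_hZ(h)\binom hna^n(1-a)^{h-n}.
$$
The binomial kernel is MTP$_2$. By (F2), an added qubit increases the number of busy BSAs in the order $\preceq$ in this case too.

### 5.3 Networks That Are Immune

We say that $A$ *contains* a matrix if that matrix is obtained by selecting and reordering rows and columns of $A$. Rows are resources and columns are flows. Define
$$
P_1=\begin{pmatrix}1&0&0\\1&1&0\\1&0&1\end{pmatrix},\qquad
P_2=\begin{pmatrix}1&1&1&0\\0&1&1&1\\1&0&1&0\\1&1&0&0\end{pmatrix}.
$$

**Theorem 2.** *Suppose that $A$ has entries $0$ and $1$ and that no route is properly contained in another. The following are equivalent.*

1. *The network is immune.*
2. *The network is strongly immune.*
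3. *$A$ contains neither $P_1$ nor $P_2$.*

*The implication from 1 to 3 holds even if routes are nested.*

In particular, immunity of such a network can be decided in polynomial time.

The proof uses a description of the matrices in condition 3. Identify each resource with the set of flows that use it. Discard empty sets and merge equal ones, since among equal resources only the smallest capacity matters.

Two resources *cross* if they intersect and neither contains the other. A *block* $\mathcal B$ is a connected component of the crossing relation. Its union $U$ is partitioned into *atoms*, the classes of flows that belong to the same members of $\mathcal B$. A flow or atom is *bound* if it lies in two crossing members of $\mathcal B$.

**Lemma 3.** *Assume the hypotheses of Theorem 2 and condition 3. For any block $\mathcal B$, a resource outside $\mathcal B$ that meets $U$ either contains $U$ or lies inside an unbound atom. Moreover, one of the following holds.*

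- *(a) No member of $\mathcal B$ contains another, and no flow lies in three members.*
- *(b) All atoms are bound, and the sets $U\setminus K$, for $K\in\mathcal B$, are pairwise disjoint.*
- *(c) The atoms can be ordered so that each member of $\mathcal B$ is an initial or final segment, and only the first and last atoms can be unbound.*

Lemma 3 is proved in Appendix A.

*Proof of Theorem 2.* Condition 2 implies condition 1 by (F1).

**1 implies 3.** Suppose that $A$ contains $P_1$ or $P_2$. Give the selected flows a common load $t$ and, for the moment, give the other flows load zero. Give the selected resources capacities $(1,2,2)$ for $P_1$ or $(1,2,1,1)$ for $P_2$. Give all other resources capacity $4$.

As $t\to\infty$, the carried load tends to the largest feasible number of sessions, which is $4$ or $3$ respectively. Fix $t$ so that $\Theta>2$.

Raising the first capacity to $2$ adds exactly one state. For $P_1$, it has two sessions of the first flow. For $P_2$, it has one session of each of the second and third flows. The new state has two sessions, so $\Theta$ strictly decreases. By continuity, this remains true when the other flows have small positive loads.

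**3 implies 2.** We use induction on the total number of flows and resources. In the induction we allow empty routes, for which $Z_c(h)$ is still defined.

First, a strongly immune network has log-concave $Z_c$. Indeed, if $A_f$ is the column of flow $f$, then
$$
(h+1)Z_c(h+1)=\sum_{f:\,A_f\le c}\rho_f\,Z_{c-A_f}(h).
$$
Each $Z_{c-A_f}\preceq Z_c$. So $Z_c(h+1)/Z_c(h)$ is nonincreasing on the support, which is an interval starting at $0$.

With no resources there is nothing to prove. Otherwise let $\mathcal B$ be the block of a resource that is maximal under inclusion. By Lemma 3, every resource outside $\mathcal B$ is disjoint from $U$ or lies in an unbound atom.

If some flow is outside $U$, the network splits into two independent smaller networks. Then $Z_c$ is the convolution of their log-concave sequences, and induction gives the result.

Assume therefore that $U$ contains all flows. Each atom $a$, together with the resources outside $\mathcal B$ that lie inside it, is a smaller network. It inherits the hypotheses, because its flows use the same members of $\mathcal B$. Let $w_a$ be its sequence $Z$. By induction, $w_a$ is log-concave and increases in the order $\preceq$ when a capacity inside $a$ increases.

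Writing $n(K)=\sum_{a\subseteq K}n_a$, we have
$$
Z_c(h)=\sum_{n:\ \sum_a n_a=h}\ \prod_aw_a(n_a)\prod_{K\in\mathcal B}\mathbb 1\{n(K)\le c_K\}. \tag{4}
$$
It remains to show that (4) increases in the order $\preceq$ when some $c_K$ increases, or when $w_a$ increases for an unbound atom $a$.

*Type (a).* Regard the atoms as flows. Proposition 1 deals with $c_K$. An unbound atom $a$ lies in exactly one member $K$. Let $Y_x$ be the sequence (4) with $a$ deleted and $c_K$ reduced by $x$. Then
$$
Z_c(h)=\sum_{x=0}^{c_K}w_a(x)\,Y_x(h-x).
$$
The second comparison of Proposition 1 gives $Y_x(\cdot-x)\preceq Y_{x+1}(\cdot-x-1)$ for $x<c_K$. By transitivity, the kernel $Y_x(h-x)$ is MTP$_2$, and (F2) applies.

*Type (b).* Only the capacities $c_K$ need attention. Each $U\setminus K$ is an atom. No resource outside $\mathcal B$ lies inside an atom, so every $w_a$ is positive on all nonnegative integers. Summing over $x=n(K)$ gives
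$$
Z_c(h)=\sum_{x=0}^{c_K}w_{U\setminus K}(h-x)\,V_h(x).
$$
Here $V_h$ is the convolution of the sequences $w_{U\setminus L}(n)\mathbb 1\{n\ge h-c_L\}$ for $L\ne K$, together with the sequence of the atom common to all members, if there is one.

Each factor is nonzero, log-concave, and nondecreasing in $h$ in the order $\preceq$. Hence $V_h\preceq V_{h'}$ for $h<h'$. The summand is therefore MTP$_2$ in $(x,h)$. Apply (F2) to $\mathbb 1_{[0,c_K]}\preceq\mathbb 1_{[0,c_K+1]}$.

*Type (c).* Number the atoms $1,\dots,m$ and let $p_i=n_1+\dots+n_i$, so that $p_m=h$. Every factor in (4) is a function of one $p_i$ or a log-concave function of a difference $p_i-p_j$.

After reversing the order if necessary, the factor being changed belongs to an initial segment or to the first atom. It is thus a function of one coordinate $p_i$. Replace it by $\mathbb 1\{p_i\ge0\}$, and sum over all coordinates except $p_i$ and $p_m$. The resulting kernel is MTP$_2$ by (F3), and (F2) completes the proof. ∎

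### 5.4 The Size of the Paradox

We now allow arbitrary routes. A session may also hold several units of one resource, as it does when it uses several qubits at a node.

**Theorem 3.** *Let $A$ be a nonnegative integer matrix with column sums between $1$ and $k$, where $k\ge2$. For all loads and all capacities $c\le c'$, the variable $H_c$ is stochastically smaller than $(k-1)H_{c'}$. In particular,*
$$
\Theta(c')\ge\frac{\Theta(c)}{k-1}.
$$
*The constant $k-1$ cannot be reduced, even for matrices with entries $0$ and $1$.*

*Proof.* Replace each flow $f$ by $N$ binary variables, each with column $A_f$ and weight $(\rho_f/N)^x$. Add slack variables with constant weight on $[0,\max_jc'_j]$, so that the capacity constraints become equations. Apply Lemma 1 with right sides $c$ and $c'$.

Along a repair of $c'-c$, follow the total deficit $D=\sum_j\max(-\delta_j,0)$, which starts at zero.

- A step that adds a session acts on a row with $\delta_j\ge1$, so it increases $D$ by at most $k-1$.
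- A step that removes a session acts on a row with $\delta_j\le-1$, so it decreases $D$ by at least one.
- A slack step does not increase $D$.

If the repair adds $n_+$ sessions and removes $n_-$, it follows that $n_-\le(k-1)n_+$. Let $H$ and $H'$ be the coupled session totals. Each binary column is used at most once, so $n_+\le H'$. Hence
$$
H=H'-n_++n_-\le H'+(k-2)n_+\le(k-1)H'.
$$
As $N\to\infty$, we have $\binom Nq(\rho_f/N)^q\to\rho_f^q/q!$, and the stochastic comparison passes to the limit.

For sharpness, let one flow of load $t^k$ use resources $0,1,\dots,k-1$. For each $i=1,\dots,k-1$, let a flow of load $t$ use only resource $i$, and set $c_i=1$. As $t\to\infty$, the carried load tends to $k-1$ when $c_0=0$, and to $1$ when $c_0=1$. ∎

## 6 Numerical Evaluation

All values below come from direct evaluation of (1).

**One hub.** Take the eight-node, 28-flow hub of [1], with two BSAs and load $1/8$ per flow.

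| Qubits per node | Carried load | Blocking probability |
|---|---|---|
| 1 | 1.293 | 0.197 |
| 2 | 1.482 | 0.544 |
| 3 or more | 1.482 | 0.576 |

Both quantities are nondecreasing, as Theorem 1 requires. The plateau in blocking observed in [1] is Erlang's value $E(C,\rho)$.

**Two hubs.** Let one hub serve the pair $\{1,2\}$, and let a second hub with two BSAs serve $\{1,3\}$ and $\{2,4\}$. Give each node one qubit and each flow load $5$. The routing matrix contains $P_1$. Installing the first BSA at the first hub lowers the carried load from $5/3\approx1.667$ to $65/41\approx1.585$.

**Three-party sessions.** Let one hub with three BSAs serve $\{1,3,4\}$, $\{1,2,4\}$, $\{1,2,3\}$ and $\{2,5,6\}$, each with load $5$. Give nodes $2,5,6$ two qubits each and nodes $1,3,4$ one each. This network contains $P_2$ but not $P_1$. A second qubit at node $1$ lowers the carried load from $2.237$ to $2.207$.

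## 7 Conclusion and Future Work

At a single EGS with strict reservation and two-party, single-qubit sessions, added hardware never reduces the carried load. The guarantee can fail once nodes are shared between hubs or sessions involve three parties. For unit demands and non-nested routes, two small patterns decide whether it fails. For arbitrary routes, Theorem 3 gives the exact worst-case loss in terms of the number of units per session.

We have not determined whether avoiding $P_1$ and $P_2$ is sufficient when routes may be nested. Resource relinquishment with unequal active fractions is also outside our results.

## References

1. S. Gauthier, T. Vasantam and G. Vardoyan. An on-demand resource allocation algorithm for a quantum network hub and its performance analysis. arXiv:2405.18066, 2024.
2. N. G. Bean, F. P. Kelly and P. G. Taylor. Braess's paradox in a loss network. *J. Appl. Probab.* 34, 1997.
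3. S. Gauthier, G. Vardoyan and S. Wehner. A control architecture for entanglement generation switches in quantum networks. arXiv:2309.02098, 2023.
4. P. Promponas et al. Rate-fidelity tradeoffs in all-photonic and memory-equipped quantum switches. arXiv:2603.02610, 2026.
5. F. P. Kelly. Loss networks. *Ann. Appl. Probab.* 1, 1991.
6. P. Nain. Qualitative properties of the Erlang blocking model with heterogeneous user requirements. *Queueing Systems* 6, 1990.
7. K. W. Ross and D. D. Yao. Monotonicity properties for the stochastic knapsack. *IEEE Trans. Inform. Theory* 36, 1990.
8. I. Milchtaich. Network topology and the efficiency of equilibrium. *Games Econ. Behav.* 57, 2006.
9. T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. *J. Comput. Syst. Sci.* 72, 2006.
10. O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.* 25, 1972.
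11. M. Chudnovsky and P. Seymour. The roots of the independence polynomial of a clawfree graph. *J. Combin. Theory Ser. B* 97, 2007.
12. D. G. Wagner. Weighted enumeration of spanning subgraphs with degree constraints. arXiv:0803.1659, 2008.
13. J. Leake and M. Mohammadi Yekta. New bounds for integer flows and Verma modules, via denormalized Lorentzian Laurent series. arXiv:2605.15136, 2026.
14. Zongchen Chen and Y. Gu. Fast sampling of $b$-matchings and $b$-edge covers. arXiv:2304.14289, 2023.
15. X. Chen, Zejia Chen and X. Zhang. Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835, 2026.
16. T. Feder and M. Mihail. Balanced matroids. *STOC*, 1992.
17. L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 1993.
18. S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 1980.
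19. M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

(In Section 2, the citation numbers [15] and [16] are interchanged: Feder and Mihail is entry 16, and Chen, Chen and Zhang is entry 15.)

## Appendix A: Proof of Lemma 3

Given three resources, call a flow *private* to one of them if it belongs to neither of the other two. Avoiding $P_1$ and $P_2$ gives two rules.

**Rule 1.** Among three resources that share a flow, at most one has a private flow.

**Rule 2.** If a resource $J$ meets each of $(L\cap M)\setminus K$, $(K\cap M)\setminus L$ and $(K\cap L)\setminus M$, then $J$ contains $K\setminus(L\cup M)$.

Let $J\notin\mathcal B$ meet $U$. It crosses no member of $\mathcal B$. If it contains a member, then it contains every member crossing that one, and hence contains $U$. Otherwise it lies in every member that it meets, and so lies in one atom. That atom is unbound, since $J\subseteq K\cap L$ with $K,L$ crossing would violate Rule 1. This proves the first assertion of the lemma.

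Consequently, every resource of a bound flow belongs to $\mathcal B$ or contains $U$. Since no route is properly contained in another, we obtain a third rule.

**Rule 3.** If $f$ is bound and $g\in U$ lies in a different atom, then some member of $\mathcal B$ contains $f$ but not $g$.

From now on, all resources are members of $\mathcal B$.

### A.1 Three Pairwise Crossing Members Share a Flow

Call them $K,L,M$, and let $f$ be a common flow. By Rule 1, we may assume that $L$ and $M$ have no private flows. Since the three cross pairwise, the classes
$$
\alpha=(L\cap M)\setminus K,\qquad\beta=(K\cap M)\setminus L,\qquad\gamma=(K\cap L)\setminus M
$$
are nonempty.

*The member $K$ has no private flow.* Suppose that $p$ is one. Choose $a\in\alpha$. By Rule 3, some $T$ contains $a$ but not $f$. Rule 1 for $T,L,M$ shows that $T$ contains $\beta$ or $\gamma$, say $\gamma$.

Apply Rule 2 to the triple $K,T,M$ with $J=L$, using $a$, $f$ and a flow of $\gamma$. Since $p\notin L\cup M$, we get $p\in T$. So $K$ and $T$ cross, and $p$ is bound.

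Choose $b\in\beta$. By Rule 3, some $N$ contains $p$ but not $b$. Rule 1 for $N,K,T$ shows that $N$ contains $f$ or $a$. Thus $N,L,M$ share a flow, while $p$ is private to $N$ and $b$ is private to $M$. This contradicts Rule 1.

Put $V=K\cup L\cup M$. We now have $K=V\setminus\alpha$, $L=V\setminus\beta$ and $M=V\setminus\gamma$.

*The set $V$ equals $U$.* A member $T$ that meets $V$ shares a flow with two of $K,L,M$. By Rule 1 it contains one of the three classes. Applying Rule 1 with the two of $K,L,M$ that contain this class shows that $T$ contains a second class.

Suppose that $T$ also has a flow $r\notin V$. Rule 1 then forces it to contain all three classes. It also contains $K\cap L\cap M$, since otherwise Rule 2 for the triple $T,L,M$ with $J=K$ would give $r\in K$. So $T\supseteq V$.

Hence any member that crosses a subset of $V$ lies in $V$. Since $\mathcal B$ is connected, $U=V$. In particular, all flows are bound, and every member contains at least two classes.

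*The complements are disjoint.* Suppose that distinct members $T,T'$ both miss $g\in U$. We may choose $g'\in T\setminus T'$. By Rule 3, some $N$ contains $g$ but not $g'$. By Rule 1, the members $T,T',N$ share no flow, so each fails to contain a different class.

Say that $T\not\supseteq\alpha$ and $T'\not\supseteq\beta$. Then $T\supseteq\beta\cup\gamma$ and $T'\supseteq\alpha\cup\gamma$, so $g\in L$. Now $T,T',L$ share the flows of $\gamma$. The flow $g$ is private to $L$, and any flow of $\beta\setminus T'$ is private to $T$. This contradicts Rule 1, so (b) holds.

### A.2 No Three Pairwise Crossing Members Share a Flow

If no member contains another, then (a) holds. Otherwise we prove (c). Call two members *linked* if one properly contains the other and some member crosses both.

A linked pair exists. Take members $K_0\subsetneq K'$ and follow a path of crossings from $K_0$ to $K'$. Let $L$ be the first member on the path that is not properly contained in $K'$, and let $K$ be its predecessor. Then $L$ crosses both $K$ and $K'$.

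Let $K\subsetneq K'$ be any linked pair. For every $L$ crossing both, Rule 1 gives
$$
K'\setminus K\subseteq L. \tag{5}
$$

*Every member $T$ that crosses $K$ also crosses $K'$.* Otherwise $T\subseteq K'$. By (5), a flow of $T\setminus K$ lies in $L$. Rule 1 for $T,K',L$ then gives $K'\setminus L\subseteq T$. So $K,T,L$ cross pairwise, and therefore share no flow. Their pairwise intersections lie in $K'$. Rule 2 with $J=K'$ gives $L\setminus(K\cup T)\subseteq K'$, so $L\subseteq K'$, a contradiction.

The members crossing $K$ thus all cross $K'$ and contain $K'\setminus K$. By the assumption of this subsection, they form a chain. Let $L$ now be the largest.

*Every member $T$ that crosses $K'$ lies in $L$.* We may assume that $T$ does not cross $K$, so it contains $K$ or is disjoint from $K$. In either case it meets $K'\cap L$, using (5). Hence $T$ and $L$ are nested. If $T\supseteq L$, then $T$ meets $K$ and so contains it. By (5) it then contains $K'$, a contradiction.

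So linked members have the same largest crossing member $L$, and the same nonempty *core* $K\setminus L=K'\setminus L$. Every member crossing either of them misses the core, and is equal or linked to $L$.

Let $\mathcal P$ and $\mathcal S$ be the connected components of $K$ and $L$ under the link relation. All members of $\mathcal P$ have the same core, so they intersect and do not cross. Thus $\mathcal P$ is a chain. Every member that crosses a member of $\mathcal P$ lies in $\mathcal S$.

*The component $\mathcal S$ also contains a linked pair.* Choose $g\in K'\setminus K$ and $g'\in K\cap L$. By (5), $g$ is bound, so Rule 3 gives a member $N$ containing $g$ but not $g'$. By Rule 1, $N$ contains $K'\setminus L$ or $L\setminus K'$. In the first case it would cross $K$ and contain the core, which is impossible. So $N$ crosses $K'$, differs from $L$, and is linked to $L$.

The preceding conclusions therefore apply to $\mathcal S$ too. It is a chain with its own core, and the members crossing its members lie in $\mathcal P$. By connectivity, $\mathcal B=\mathcal P\cup\mathcal S$. Each member crosses some member of the other chain, and so misses that chain's core. Hence members of different chains cross whenever they intersect.

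For a flow $f\in U$, let $i(f)$ and $j(f)$ count the members of $\mathcal P$ and $\mathcal S$ that contain it. Suppose that $i(f)>i(g)$ and $j(f)>j(g)$ for some $g\in U$. Then some $K_1\in\mathcal P$ and $L_1\in\mathcal S$ contain $f$ and miss $g$. By symmetry between the chains, assume that $g\in K_2\in\mathcal P$. Then $K_1\subsetneq K_2$, and both cross $L_1$. By (5), $g\in L_1$, a contradiction.

Ordering the atoms by $j-i$ therefore makes $i$ nonincreasing and $j$ nondecreasing. The members of $\mathcal P$ become initial segments, and those of $\mathcal S$ become final segments. An unbound flow lies in members of only one chain, and hence in that chain's core. The two cores are the first and last atoms, so (c) holds. ∎
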